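# Event-Triggered Estimation of Scalar Systems without a Noise Model: A Randomized Algorithm and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered estimation of a first-order linear system whose noise law is unknown. The noise may be dependent, skewed and multimodal. Only its mean absolute drift and its innovation variance are bounded, and it is independent of the random numbers of the event-trigger. The cost is an even convex loss plus a price per transmission. For estimators that run the plant model between transmissions, we bound the minimax cost from both sides by one explicit two-parameter minimization. The bounds meet for long horizons when the time between transmissions is long compared with the sampling period and short compared with the time constant of the plant. The upper bound is achieved by a backlash followed by a randomly shifted quantizer.

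For an integrator with martingale noise, squared error and such estimators, the best worst-case improvement over periodic sampling at low rates is exactly $\sqrt3$, in place of the classical Gaussian factor $3$. Deterministic event-triggers guarantee no improvement, and the unbiased linear predictor guarantees at most $3/2$. For the integrator we also treat arbitrary estimators. If a design bounds the expected loss at every time and the expected number of transmissions affinely in the accumulated drift and variance, then our algorithm achieves the same loss bound with the same coefficients.

## 1 INTRODUCTION

An event-trigger saves communication by transmitting only when the estimator needs an update. The standard measure of this saving is due to Åström and Bernhardsson [2]: for a Wiener process, threshold sampling has one third of the mean squared error of periodic sampling at the same rate. Optimal sampling with a limited number of samples is studied in [3]. Symmetric thresholds and the linear predictor are jointly optimal for scalar systems with independent, symmetric and unimodal noise [1], [4], [5], [6], and for a corresponding class of continuous Markov processes [7].

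Molin and Hirche [1] showed that the shape of the noise matters. They deform a Gaussian density into a bimodal one of equal variance. Their iterative algorithm then finds a biased estimator that lowers the cost by up to about 45%. The best design thus depends on details of the noise law, which are seldom known. Independence is also a strong assumption. It fails for state-dependent noise, and in general for the innovations of a nonlinear filter at the sensor. The error of periodic sampling, in contrast, depends on second moments only. This raises the question of how much of the advantage of event-triggering can be guaranteed from moments alone, and by which design.

We are not aware of an earlier sharp answer. The closest result is that of Fukasawa [8], who obtains the Wiener constant for continuous semimartingales in a high-frequency limit. There the error is integrated against quadratic variation, so an error that persists while the signal rests is not charged. With the usual time average it is charged, and we show that the constant changes. Limits to the advantage of event-triggering in other settings are known for consensus with many agents [9] and for $\ell_2$-gain criteria [10].

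This paper makes three contributions. Throughout, the system is scalar, the loss is even and convex, and the noise is independent of the random numbers of the design.

First, we solve the minimax problem up to explicit remainders for *model-based* estimators, which propagate the last received value through the plant model (Theorem 1). The remainders are negligible for long horizons and low rates, provided that the plant is slow on the time scale of the transmissions. The least favorable noise is conditionally two-valued, a dependent relative of the bimodal example in [1].

Second, for the integrator we admit arbitrary estimators, including all those that extract information from silence. We characterize exactly which guarantees can hold for all noise laws, when a guarantee consists of a loss bound at every time and an affine bound on the number of transmissions (Theorem 2).

Third, we show that both randomization and bias are needed (Theorem 3). Consider the integrator with martingale noise of variance at most $\sigma^2$ and model-based estimators. As the rate tends to zero, the smallest guaranteed product of mean squared error and rate is as follows.

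| Designs | Error × rate | Improvement over periodic |
|---|---|---|
| deterministic | $\sigma^2/2$ | $1$ |
| randomized, linear predictor | at least $\sigma^2/3$ | at most $3/2$ |
| randomized, bias allowed | $\sigma^2/\sqrt{12}$ | $\sqrt3$ |

The parts of our algorithm are classical. Quantizers with hysteresis appear in [11]. Reflection at two barriers arises in singular control [12], and its variation is related to level crossings in [13]. The random offset is subtractive dither [14], and its use to make changes rare follows [15]. What is new is the minimax optimality of the combination, together with the lower bounds that establish it.

Section 2 states the problem. Section 3 presents the algorithm and the main results, and Section 4 evaluates them on examples. The longer proofs are in the appendix.

**Notation.** We write $X^k=[x_1,\dots,x_k]$ and $W^k=[w_1,\dots,w_k]$. Expectation and probability are $\mathsf E$ and $\mathsf P$. The variable $U$ is uniform on $[-1,1]$. The projection onto $[-d,d]$ is $\operatorname{sat}_d$. All policies are measurable.

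## 2 PROBLEM FORMULATION

The process is
$$x_k=ax_{k-1}+w_k,\qquad x_0=0,\qquad a\neq0. \tag{1}$$
An uncertain initial state can be absorbed into $w_1$. Every square-integrable noise sequence splits into a drift and an innovation,
$$w_k=m_k+\nu_k,\qquad m_k=\mathsf E[w_k\mid W^{k-1}].$$
For $\mu\ge0$ and $\sigma>0$, let $\mathcal W(\mu,\sigma)$ be the set of all noise laws with
$$\mathsf E|m_k|\le\mu,\qquad \mathsf E\nu_k^2\le\sigma^2\qquad\text{for all }k.$$
We call $\mathcal W(0,\sigma)$ *martingale noise*. A positive $\mu$ allows for coloured noise and model errors.

The event-trigger observes $X^k$ and a random seed $\omega$ that is independent of the whole noise sequence. It chooses $\delta_k\in\{0,1\}$ and a value $z_k\in\mathbb R$. In a *model-based design* the estimator is
$$\hat x_k=\begin{cases}z_k&\delta_k=1\\ a\hat x_{k-1}&\delta_k=0\end{cases}\qquad \hat x_0=0. \tag{2}$$
The choice $z_k=x_k$ gives the *linear predictor*. Any other choice introduces a bias, which is then propagated by the model. A design is *deterministic* if it does not use $\omega$. The error $e_k=x_k-\hat x_k$ follows (1) except for an arbitrary impulse at each transmission, so (2) also describes impulse control as in [2]. More general estimators are treated in Section 3.4.

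The loss $L:\mathbb R\to[0,\infty)$ is even and convex, with $L(0)=0$ and $L\not\equiv0$. For a price $\lambda>0$ and a horizon $N$, the cost is
$$J=\mathsf E\Big[\sum_{k=1}^N L(e_k)+\lambda\delta_k\Big]. \tag{3}$$
We seek the design that minimizes the supremum of $J$ over $\mathcal W(\mu,\sigma)$.

Multiplying $x_k$, $\hat x_k$, $z_k$ and $w_k$ by $(-1)^k$ changes the sign of $a$ and preserves the problem. We therefore take $a>0$ in the algorithm and in all proofs, and we put
$$\theta=\big||a|-1\big|.$$

## 3 MINIMAX DESIGN OF EVENT-TRIGGER AND ESTIMATOR

### 3.1 Preliminaries

For $b,d>0$ let
$$D(b,d)=\mathsf E\,L(d+bU)=\frac1{2b}\int_{d-b}^{d+b}L(y)\,dy .$$
Our candidate for the minimax cost per step is
$$V=\min_{b,d>0}\Big\{D(b,d)+\lambda\Big(\frac{\mu}{2b}+\frac{\sigma^2}{4bd}\Big)\Big\}. \tag{4}$$
This is a convex problem in two variables. The first lemma collects its optimality conditions.

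**Lemma 1.** *Problem (4) has a minimizer with $b\ge d$. For this minimizer define*
$$v=\mu+\frac{\sigma^2}{2d},\qquad r=\frac{\sigma^2}{4d^2},\qquad R=\frac v{2b}.$$
*Then $V=D(b,d)+\lambda R$, $2dr\le v$, and*
$$L(b+d)=V+\lambda r,\qquad L(b-d)=V-\lambda r, \tag{5}$$
$$\lambda r\le V,\qquad \lambda R\le V\le4\lambda R. \tag{6}$$

*Proof.* Jensen's inequality gives $D(b,d)\ge\max\{L(d),L(b/2)\}$, and $L$ grows at least linearly. Together with the term $\sigma^2/(4bd)$, this makes the sublevel sets of (4) compact in $(0,\infty)^2$. So a minimizer exists.

If $d>b$, exchange $b$ and $d$. The interval over which $L$ is averaged gains the piece $[b-d,d-b]$, on which $L$ is no larger than on the old interval. The second term of (4) does not increase either. Hence we may take $b\ge d$.

The objective is continuously differentiable. Its derivatives in $b$ and in $d$ vanish when, respectively,
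$$\tfrac12\big(L(d+b)+L(d-b)\big)=D(b,d)+\lambda R=V,\qquad \tfrac12\big(L(d+b)-L(d-b)\big)=\lambda r .$$
This is (5). Since $L\ge0$, we get $\lambda r\le V$ and $\lambda R\le V$. Also $2dr=v-\mu\le v$.

Let $t=d/b\le1$. By convexity $L(b)\le V$, so $L(d)\le tV$ and $L(b-d)\le(1-t)V$. Therefore
$$\lambda R\ge t\lambda r=t\big(V-L(b-d)\big)\ge t^2V.$$
The convex function $y\mapsto\frac12(L(d+y)+L(d-y))$ has mean $D(b,d)$ on $[0,b]$. Thus $D(b,d)\le\frac12(L(d)+V)$, which gives $\lambda R\ge\frac12(1-t)V$. One of $t^2$ and $\frac12(1-t)$ is at least $\frac14$. ∎

Our lower bounds use the following verification argument. Given signs $s_k\in\{-1,1\}$ that are functions of $W^k$, define the signed error after and before the transmission decision by
$$\xi_k=s_ke_k,\qquad \xi_k^-=s_k(ae_{k-1}+w_k).$$

**Lemma 2.** *Fix a model-based design and a noise law. Let $\Psi\le\Psi(0)+\kappa$ be a function for which $\Psi(\xi_k)$ and $\Psi(\xi_k^-)$ are integrable. Suppose that for all $k\ge1$*
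$$\Psi(\xi_k^-)-\Psi(\xi_k)\le\kappa\delta_k,\qquad \mathsf E[\Psi(\xi_k^-)\mid W^{k-1},\omega]-\Psi(\xi_{k-1})\ge\gamma-L(\xi_{k-1}).$$
*Then $\mathsf E\sum_{k=1}^N\big(L(e_k)+\kappa\delta_k\big)\ge N\gamma-\kappa$.*

*Proof.* The two conditions give
$$\mathsf E\Psi(\xi_k)-\mathsf E\Psi(\xi_{k-1})\ge\gamma-\mathsf EL(e_{k-1})-\kappa\,\mathsf E\delta_k .$$
Sum over $k=1,\dots,N$. The left side adds up to at most $\kappa$. The claim follows from $L(e_0)=0\le L(e_N)$. ∎

### 3.2 Randomized procedure

A fixed threshold is vulnerable to noise that brings the error close to the threshold and leaves it there. Algorithm 1 avoids this by writing the error as $u_k+q_k$. The part $u_k$ is a function of the noise and is confined to $[-d,d]$. The part $q_k$ is kept uniformly distributed, whatever the noise does.

---
**Algorithm 1.** Event-trigger with parameters $b,d>0$

Set $u_0=0$ and draw $q_0$ uniformly from $[-b,b)$. For $k=1,2,\dots$:

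1. *Backlash.* Compute $w_k=x_k-ax_{k-1}$. Set $y_k=au_{k-1}+w_k$, $u_k=\operatorname{sat}_d(y_k)$ and $p_k=y_k-u_k$.
2. *Refresh.* Set $\tilde q_k=aq_{k-1}$, with two exceptions.
   - If $a>1$ and $aq_{k-1}\notin[-b,b)$, draw $\tilde q_k$ uniformly from $[-b,b)$.
   - If $a<1$, then with probability $1-a$ draw $\tilde q_k$ uniformly from $[-b,b)\setminus[-ab,ab)$.
3. *Quantize.* Let $q_k\in[-b,b)$ be congruent to $\tilde q_k+p_k$ modulo $2b$.
4. *Transmit.* Set $z_k=x_k-u_k-q_k$. Send it if $k=1$ or $z_k\ne a\hat x_{k-1}$.

---

For $a=1$ there is no refresh, and one random number suffices. The signal $x_k-u_k$ is then the output of a backlash of width $2d$ driven by the state. The estimate is this output rounded to a randomly shifted grid of spacing $2b$. The estimator needs no access to the seed.

**Lemma 3.** *For every square-integrable noise and all $k,N\ge1$, Algorithm 1 satisfies*
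$$\mathsf E[L(e_k)\mid W^k]\le D(b,d), \tag{7}$$
$$\mathsf E\sum_{k=1}^N\delta_k\le1+\sum_{k=1}^N\Big(\frac{\mathsf E|m_k|}{2b}+\frac{\mathsf E\nu_k^2}{4bd}\Big)+N\theta\Big(1+\frac d{2b}\Big). \tag{8}$$

*Proof.* Condition on the whole noise sequence, which fixes all $u_k$ and $p_k$. If $q_{k-1}$ is uniform on $[-b,b)$, then $\tilde q_k$ has density $1/(2b)$ on this interval in each case of step 2. Step 3 is a rotation of the interval. By induction every $q_k$ is uniform.

Step 4 ensures $\hat x_k=z_k$, so $e_k=u_k+q_k$. The function $u\mapsto\mathsf EL(u+bU)$ is even and convex, and $|u_k|\le d$. This proves (7).

For $k\ge2$ we have $z_k-a\hat x_{k-1}=aq_{k-1}+p_k-q_k$. A transmission therefore requires a new draw in step 2 or a wrap-around in step 3. Their conditional probabilities are at most $\theta$ and $|p_k|/(2b)$. Hence
$$\mathsf E\delta_k\le\theta+\frac{\mathsf E|p_k|}{2b},\qquad k\ge2. \tag{9}$$

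Let $H(y)=y^2$ for $|y|\le d$ and $H(y)=2d|y|-d^2$ otherwise. This function is $2d$-Lipschitz and at most $y^2$. Since $y_k=(u_{k-1}+\nu_k)+m_k+(a-1)u_{k-1}$,
$$u_k^2+2d|p_k|=H(y_k)\le(u_{k-1}+\nu_k)^2+2d\big(|m_k|+\theta d\big).$$
The variable $u_{k-1}$ is a function of $W^{k-1}$, so $\mathsf E[u_{k-1}\nu_k]=0$. Taking expectations and summing gives
$$\sum_{k=1}^N\mathsf E|p_k|\le\sum_{k=1}^N\Big(\frac{\mathsf E\nu_k^2}{2d}+\mathsf E|m_k|+\theta d\Big).$$
With (9), this proves (8). ∎

### 3.3 Least favorable noise

Take $b,d,v,r$ from Lemma 1. We construct a noise with a direction $s_k\in\{-1,1\}$, starting from $s_0=1$. Given the past,
$$(w_k,s_k)=\begin{cases}\big(s_{k-1}v,\ s_{k-1}\big)&\text{with probability }\dfrac1{1+r}\\[2mm] \big(s_{k-1}(\mu-2d),\ -s_{k-1}\big)&\text{with probability }\dfrac r{1+r}.\end{cases} \tag{10}$$
The two values of $w_k$ differ, so $s_k$ is a function of $W^k$. Because $v=\mu+2dr$, the drift is $m_k=s_{k-1}\mu$ and the conditional variance is $4d^2r=\sigma^2$. Thus (10) belongs to $\mathcal W(\mu,\sigma)$.

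The noise advances steadily, and occasionally it jumps back and reverses. It is a discrete version of the jump telegraph process [16]. For $a=1$ and $\mu=0$, each jump carries a saturated backlash exactly from one stop to the other, so (7) remains an equality. The next theorem shows that knowing this law is of almost no help to a model-based design.

**Theorem 1.** *Let $L$ be as in Section 2, and let $a\ne0$, $\lambda>0$, $\sigma>0$, $\mu\ge0$ and $N\ge1$.*

*(i) With the parameters of Lemma 1, Algorithm 1 satisfies, for every noise in $\mathcal W(\mu,\sigma)$,*
$$\frac JN\le V+2\lambda\theta+\frac\lambda N .$$

*(ii) Under the noise (10), every model-based design, randomized or not, satisfies*
$$\frac JN\ge V-\frac{9V^2}\lambda-8\lambda\theta-\frac\lambda N .$$

The proof is given in Appendix A.

By (6), the two bounds differ by at most
$$\Big(36R+\frac{10\,\theta}R+\frac2{NR}\Big)V .$$
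Algorithm 1 and the noise (10) therefore form an asymptotic saddle point as $R\to0$, $\theta/R\to0$ and $NR\to\infty$. The convergence is uniform over all admissible losses. By (8), part (i) needs the moment bounds only on average over time.

### 3.4 Arbitrary estimators

The estimators of [1] use a bias that varies freely with the time since the last transmission. They can follow the steady advance in (10), and Theorem 1(ii) does not apply to them. We now show that for the integrator this freedom gives no advantage if the loss must be bounded at every time.

In a *general design*, the seed is shared with the estimator. A packet may contain any function of $(X^k,\omega)$. The estimate $\hat x_k$ is any function of $\omega$ and of the packets and silences up to time $k$.

Let $\Delta,\rho_1,\rho_2>0$. A general design *guarantees* $(\Delta,\rho_1,\rho_2)$ if there is a constant $C$ such that, for every square-integrable noise and all $k,N$,
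$$\mathsf EL(e_k)\le\Delta,\qquad \mathsf E\sum_{k=1}^N\delta_k\le C+\sum_{k=1}^N\big(\rho_1\mathsf E|m_k|+\rho_2\mathsf E\nu_k^2\big). \tag{11}$$

**Theorem 2.** *Let $a=1$ and let $L$ be as in Section 2. Some general design guarantees $(\Delta,\rho_1,\rho_2)$ if and only if there are $b,d>0$ with*
$$D(b,d)\le\Delta,\qquad\frac1{2b}\le\rho_1,\qquad\frac1{4bd}\le\rho_2 . \tag{12}$$
*In that case Algorithm 1 provides the guarantee with $C=1$.*

The proof is given in Appendix B.

**Remark 1.** For squared error, $D(b,d)=d^2+b^2/3$. So (12) implies $\Delta\rho_2\ge1/\sqrt{12}$, and equality is achievable with $b=\sqrt3\,d$. The proof gives this inequality even if (11) is required for martingale noise only.

### 3.5 Squared error and martingale noise

Let $L(e)=e^2$ and $\mu=0$. The solution of (4) is
$$b=\sqrt3\,d,\qquad V=4d^2=\sigma\sqrt{2\lambda/\sqrt3}. \tag{13}$$
Algorithm 1 departs from the classical design in two ways: it is randomized, and it does not send the state itself. Both are necessary. For a fixed schedule $\delta_1,\dots,\delta_N$ put
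$$P_0=0,\qquad P_k=(1-\delta_k)(a^2P_{k-1}+\sigma^2).$$
The optimal time-triggered cost $J^{\rm TT}$ is the minimum of $\sum_{k=1}^N(P_k+\lambda\delta_k)$ over all schedules.

**Theorem 3.** *Let $L(e)=e^2$.*

*(i) For all $a\neq 0$, $\lambda$ and $N$, the minimax cost of deterministic model-based designs over $\mathcal W(0,\sigma)$ equals $J^{\rm TT}$.*

*(ii) For $|a|=1$ there is a noise in $\mathcal W(0,\sigma)$ under which the linear predictor, with any randomized event-trigger and any $N$, satisfies*
$$\frac JN\ge\sigma\sqrt{4\lambda/3}-\frac76\sigma^2-\frac\lambda N .$$

The proof is given in Appendix C.

These results can be restated as a trade-off. For a design on the infinite horizon, let $\bar D$ and $\bar R$ be the suprema over $\mathcal W(0,\sigma)$ of
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathsf Ee_k^2\qquad\text{and}\qquad\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathsf E\delta_k .$$

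**Corollary 1.** *Let $|a|=1$ and $0<\varrho\le1$. With suitable parameters, Algorithm 1 achieves $\bar R\le\varrho$ and $\bar D\le\sigma^2/(\sqrt{12}\,\varrho)$. Every model-based design with $\bar R\le\varrho$ satisfies*
$$\bar D\ge\begin{cases}\dfrac{\sigma^2}{\sqrt{12}\,\varrho}-6\sqrt3\,\sigma^2&\text{in all cases,}\\[2mm] \dfrac{\sigma^2}{3\varrho}-\dfrac76\sigma^2&\text{if it uses the linear predictor,}\\[2mm] \dfrac{\sigma^2}{2\varrho}-\dfrac12\sigma^2&\text{if it is deterministic.}\end{cases}$$

*Proof.* For the first claim use Lemma 3 with $b=\sqrt3\,d$ and $4bd=\sigma^2/\varrho$.

For the lower bounds, note that $\bar D+\lambda\varrho\ge\limsup J/N$ under every admissible noise. The first bound is Theorem 1(ii) with $\lambda=\sigma^2/(\sqrt{12}\,\varrho^2)$. The second is Theorem 3(ii) with $\lambda=\sigma^2/(3\varrho^2)$.

In a fixed schedule, a block of $T$ steps that starts with its only transmission costs
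$$\lambda+\tfrac12\sigma^2T(T-1)\ge T\big(\sigma\sqrt{2\lambda}-\tfrac12\sigma^2\big).$$
Hence $\liminf J^{\rm TT}/N\ge\sigma\sqrt{2\lambda}-\sigma^2/2$. The noise constructed for Theorem 3(i) does not depend on $N$, so $\lambda=\sigma^2/(2\varrho^2)$ gives the third bound. ∎

When $1/\varrho$ is an integer, the third bound is exactly the error of periodic sampling. The best guaranteed improvement by a model-based design therefore tends to $\sqrt{12}/2=\sqrt3$ as $\varrho\to0$.

## 4 NUMERICAL ILLUSTRATION

All numbers in this section are evaluations of closed-form expressions. Let $a=1$, $\mu=0$, $\sigma=1$ and $\lambda=10^4$, with squared error and a long horizon.

Equation (13) gives $d\approx5.18$ and $b\approx8.98$. Algorithm 1 costs at most $107.5$ per step for every admissible noise. By Theorem 3, every design with the linear predictor has a worst-case cost of at least $114.3$. Every deterministic model-based design has a worst-case cost of at least $140.9$.

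The bias is substantial. When the state rises in small steps, Algorithm 1 transmits at an error of about $b+d\approx14.2$. It then places the estimate about $b-d\approx3.8$ *above* the state, although the state is a martingale.

The next table shows the price of robustness in the low-rate limit. Costs are in units of $\sigma\sqrt\lambda$. The Wiener column refers to the continuous-time version of each design.

| Design | Wiener process | Worst martingale noise |
|---|---|---|
| periodic sampling | $1.414$ | $1.414$ |
| optimal threshold for the Wiener process | $0.816$ | at least $2.449$ |
| Algorithm 1 | $0.895$ | $1.075$ |

The threshold in the second row is $(6\lambda\sigma^2)^{1/4}$. The noise used for Theorem 3(i), with a reduced last step, brings the error just below this threshold. If the noise then vanishes, the cost per step is almost $\sigma\sqrt{6\lambda}$.

In the third row, a Wiener input makes $u$ a reflected Brownian motion. It is uniform on $[-d,d]$ in steady state and pushes the backlash at the rate $\sigma^2/(2d)$. The cost is then $d^2/3+b^2/3+2d^2=5V/6$. Algorithm 1 thus loses about 10% against the optimal threshold in the Gaussian case, and it more than halves the worst-case cost of that threshold.

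Other losses are handled by solving (5). For $L(e)=|e|$ and $\mu=0$ one finds $d=(\lambda\sigma^2/4)^{1/3}$ and $V=b=\sqrt3\,d$.

## 5 CONCLUSIONS

A definite part of the advantage of event-triggering survives when only the drift and variance of the noise are bounded. For scalar systems with model-based estimators, a backlash with a randomly shifted quantizer is minimax for every even convex loss, in the limit of low rates, slow plants and long horizons. For the integrator with martingale noise and squared error, the resulting factor over periodic sampling is $\sqrt3$. Bias, which [1] found useful for particular bimodal densities, is necessary to reach this factor, and so is randomization.

Three questions remain open. For general estimators we have settled the guarantees (11), but not the minimax value of the time-averaged cost (3). Theorem 1 is not sharp when the time between transmissions is comparable to the time constant of the plant. Finally, the minimax constants for vector systems are unknown.

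## References

[1] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. 41st IEEE Conf. Decision and Control*, 2002.

[3] M. Rabi, G. V. Moustakides and J. S. Baras, "Adaptive sampling for linear state estimation," *SIAM J. Control Optim.*, vol. 50, 2012.

[4] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[5] A. Nayyar, T. Başar, D. Teneketzis and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[6] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," *IEEE Trans. Automat. Control*, vol. 62, 2017.

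[7] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," *IEEE Trans. Inform. Theory*, vol. 67, 2021.

[8] M. Fukasawa, "Efficient discretization of stochastic integrals," *Finance Stoch.*, vol. 18, 2014.

[9] D. Meister, F. Aurzada, M. A. Lifshits and F. Allgöwer, "Analysis of time- versus event-triggered consensus for a single-integrator multi-agent system," arXiv:2206.08862, 2022.

[10] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," preprint, 2023.

[11] E. Kofman and S. Junco, "Quantized-state systems: A DEVS approach for continuous system simulation," *Trans. Soc. Comput. Simul. Int.*, vol. 18, 2001.

[12] V. E. Beneš, L. A. Shepp and H. S. Witsenhausen, "Some solvable stochastic control problems," *Stochastics*, vol. 4, 1980.

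[13] R. M. Łochowski and R. Ghomrasni, "Integral and local limit theorems for level crossings of diffusions and the Skorohod problem," *Electron. J. Probab.*, vol. 19, 2014.

[14] L. G. Roberts, "Picture coding using pseudo-random noise," *IRE Trans. Inform. Theory*, vol. 8, 1962.

[15] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, vol. 71, 2005.

[16] N. Ratanov, "A jump telegraph model for option pricing," *Quant. Finance*, vol. 7, 2007.

[17] J. Komlós, "A generalization of a problem of Steinhaus," *Acta Math. Acad. Sci. Hungar.*, vol. 18, 1967.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] P. Protter and M. J. Sharpe, "Martingales with given absolute value," *Ann. Probab.*, vol. 7, 1979.

## A Proof of Theorem 1

Part (i) follows from Lemma 3, because $d\le b$. For part (ii) we construct a function $\Psi$ for Lemma 2. Under (10), given $\xi_{k-1}=\xi$, the variable $\xi_k^-$ equals
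$$\xi'=a\xi+v\quad\text{with probability }\frac1{1+r},\qquad \xi''=2d-\mu-a\xi\quad\text{with probability }\frac r{1+r}. \tag{14}$$
By (6) and $d\le b$,
$$\frac{2V(b+d)}v\le\frac{2V}R\le8\lambda. \tag{15}$$
If $\theta(b+d)>v$, then (15) gives $8\lambda\theta>2V$ and the claimed bound is negative. We may therefore assume
$$\theta(b+d)\le v. \tag{16}$$

**Step 1: a monotone potential.** On $I=[d-b,d+b]$ define
$$\psi(\xi)=\frac1v\int_d^\xi\big(2V-L(y)-L(2d-y)\big)\,dy,\qquad \varphi(\xi)=V-L(\xi)+r\psi(\xi).$$
The integrand is concave and symmetric about $d$. By (5) it vanishes at both ends of $I$. It is therefore nonnegative, with maximum $2(V-L(d))$ at $d$. Consequently $\psi$ is nondecreasing, is concave on $[d,d+b]$, and satisfies $\psi(2d-\xi)=-\psi(\xi)$. Its end values are
$$\psi(d\pm b)=\pm\frac{2b}v\big(V-D(b,d)\big)=\pm\lambda .$$
Together with (5), this gives $\varphi(d\pm b)=0$.

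We claim that $\varphi\ge0$ on $I$.

- On $[d-b,0]$ the function $\varphi$ is nondecreasing and starts at $0$.
- On $[0,d]$ we have $L(\xi)\le L(d)$. Also $r\psi(\xi)\ge-\frac{2dr}v(V-L(d))\ge-(V-L(d))$.
- On $[d,d+b]$ the function $\varphi$ is concave, with end values $V-L(d)\ge0$ and $0$.

This proves the claim. From the definitions,
$$\varphi(\xi)+\varphi(2d-\xi)=v\psi'(\xi)\le2V, \tag{17}$$
so $\varphi\le2V$ as well.

Extend $\varphi$ by zero outside $I$. Extend $\psi$ by $-\lambda$ to the left and by $\lambda$ to the right. Put
$$\Phi(\xi)=\frac1v\int_{-\infty}^\xi\varphi(y)\,dy .$$
Then $\Phi$ is nondecreasing and Lipschitz with constant $2V/v$. Integrating (17) gives
$$\Phi(\xi)-\Phi(2d-\xi)=\psi(\xi),\qquad\xi\in\mathbb R. \tag{18}$$
In particular, $\Phi$ rises from $0$ to $\lambda$.

Next define
$$L_-(\xi)=L(\min\{\xi,0\}),\qquad M(\xi)=L\big(\min\{\max\{\xi,0\},b+d\}\big).$$
The function $L_-$ is nonincreasing and $M$ is nondecreasing. By (5) and (6), $0\le M\le2V$. Also $L_-+M\le L$, with equality on $I$. We have
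$$\varphi(\xi)\ge V-L_-(\xi)-M(\xi)+r\psi(\xi),\qquad\xi\in\mathbb R. \tag{19}$$
On $I$ this is an equality. To the right of $I$, the right side is $V-L(b+d)+\lambda r=0$. To the left of $I$, it is at most $V-L(b-d)-\lambda r=0$.

Finally let $G=\Phi+M$. This function is nondecreasing, is constant on each side of $I$, and takes values in $[0,\lambda+2V]$.

**Step 2: an advance.** We show that for all $\xi$,
$$G(\xi')-G(\xi)\ge V-L(\xi)+r\psi(\xi)-8\lambda\theta. \tag{20}$$

Let $\xi\in I$. Then $\xi'-\xi\ge v-\theta(b+d)\ge0$. Let $\varphi_*$ be the minimum of $\varphi$ on $[\xi,\xi']$. Using $0\le\varphi_*\le2V$ and (15),
$$\Phi(\xi')-\Phi(\xi)\ge\Big(1-\frac{\theta(b+d)}v\Big)\varphi_*\ge\varphi_*-8\lambda\theta .$$
By (19) and the monotonicity of $L_-$, $M$ and $\psi$,
$$\varphi_*\ge V-L_-(\xi)-M(\xi')+r\psi(\xi).$$
Adding $M(\xi')-M(\xi)$ gives (20).

Let $\xi\notin I$. Then $\varphi(\xi)=0$, so the right side of (20) is nonpositive by (19). If $\xi<d-b$, then $G(\xi)=0$ and the left side is nonnegative. If $\xi>b+d$, then $\xi'\ge a(b+d)+v\ge b+d$ by (16), and the left side is zero.

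**Step 3: a reversal.** We show that for all $\xi$,
$$\Phi(\xi'')\ge\Phi(2d-\xi)-4V .$$
For $\xi\in I$, this follows from the Lipschitz bound, since $|\xi''-(2d-\xi)|\le\mu+\theta(b+d)\le2v$. For $\xi>b+d$ it holds because $\Phi(2d-\xi)=0$. For $\xi<d-b$, the right side has the same value as at $\xi=d-b$, and the left side is at least its value there.

With (18) and $0\le M\le2V$, we obtain
$$G(\xi'')-G(\xi)\ge-\psi(\xi)-6V. \tag{21}$$

**Step 4: conclusion.** Put $\Psi=(1+r)G$ and $\varepsilon=V/\lambda$. By (6), $r\le\varepsilon$. Add (20) to $r$ times (21). The terms in $\psi$ cancel, and (14) gives
$$\mathsf E[\Psi(\xi_k^-)\mid W^{k-1},\omega]-\Psi(\xi_{k-1})\ge\gamma-L(\xi_{k-1}),\qquad\gamma=V-6\varepsilon V-8\lambda\theta .$$
The function $\Psi$ takes values in $[0,\kappa]$, where $\kappa=\lambda(1+\varepsilon)(1+2\varepsilon)$. Moreover $\xi_k=\xi_k^-$ whenever $\delta_k=0$. So Lemma 2 applies. Since $\kappa\ge\lambda$, it yields
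$$\frac\kappa\lambda\,(J+\lambda)\ge N\gamma .$$
If $\gamma\le0$, the claimed bound is negative and there is nothing to prove. Otherwise we use $\lambda/\kappa\ge1-3\varepsilon$ and $\gamma\le V$ to get
$$J+\lambda\ge N(\gamma-3\varepsilon V)=N\Big(V-\frac{9V^2}\lambda-8\lambda\theta\Big).\qquad∎$$

## B Proof of Theorem 2

Sufficiency is Lemma 3 with $\theta=0$. For necessity, fix a general design that satisfies (11). We insert long pauses between the steps of the noise (10), and we average the estimator's output over an endless pause. This produces a model-based design to which Theorem 1 applies.

We use Komlós' theorem [17]. It states that every sequence bounded in $L^1$ has a subsequence and an integrable limit such that the Cesàro means of every further subsequence converge to that limit almost surely.

Fix $\alpha\ge0$ and $\beta,\lambda,\eta>0$, and an integer $n\ge1$. Put $\mu=\alpha/\lambda$ and $\sigma^2=\beta/\lambda$. The value of (4) is then
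$$V(\alpha,\beta)=\min_{b,d>0}\Big\{D(b,d)+\frac\alpha{2b}+\frac\beta{4bd}\Big\},$$
which does not depend on $\lambda$. Let $\Pi_j$ be the set of the $2^j$ possible histories of the first $j$ steps of (10). A history $\pi$ has probability $\mathsf P(\pi)>0$ and leads to a state $x^\pi$.

**Step 1: inserting pauses.** We choose deterministic times $1=k_1<\dots<k_{n+1}$ recursively. Suppose $k_1,\dots,k_j$ are chosen. For $\pi\in\Pi_j$, let *run $\pi$* be the execution of the design when the steps of $\pi$ occur at these times and the noise is zero at all other times. All runs use the same seed $\omega$.

If $\pi$ is drawn from $\Pi_j$ with probability $\mathsf P(\pi)$, the resulting noise has $\sum_k\mathsf E|m_k|=j\mu$ and $\sum_k\mathsf E\nu_k^2=j\sigma^2$. By (11), each run has finitely many transmissions almost surely. We can therefore choose $k_{j+1}>k_j$ such that
$$\mathsf P(\text{run }\pi\text{ transmits at some time}\ge k_{j+1})\le\eta\qquad\text{for all }\pi\in\Pi_j. \tag{22}$$

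**Step 2: averaging the estimates.** Let $\hat x_t^\pi$ be the estimate at time $t$ in run $\pi$. It is a function of $\omega$. The first part of (11) gives
$$\sum_{\pi\in\Pi_j}\mathsf P(\pi)\,\mathsf EL(x^\pi-\hat x_t^\pi)\le\Delta,\qquad t\ge k_n,\quad j\le n .$$
Since $L$ grows at least linearly, each of the finitely many sequences $(\hat x_t^\pi)_{t\ge k_n}$ is bounded in $L^1$. Apply Komlós' theorem to them in turn. This gives one sequence of times along which, for every $\pi$, the Cesàro means of $\hat x_t^\pi$ converge almost surely to a limit $Y^\pi(\omega)$. By convexity and Fatou's lemma,
$$\sum_{\pi\in\Pi_j}\mathsf P(\pi)\,\mathsf EL(x^\pi-Y^\pi)\le\Delta,\qquad j\le n. \tag{23}$$

**Step 3: counting changes.** Let $2\le j\le n$, and let $\pi'\in\Pi_j$ extend $\pi\in\Pi_{j-1}$. The two runs agree before time $k_j$. If neither transmits from $k_j$ on, the estimator has the same information in both at all times. On that event $Y^{\pi'}=Y^\pi$ almost surely. Applying (22) to both runs gives
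$$\mathsf P(Y^{\pi'}\ne Y^\pi)\le2\eta+\mathsf P\big(\text{run }\pi'\text{ transmits in }[k_j,k_{j+1})\big). \tag{24}$$
Before time $k_{j+1}$, run $\pi'$ agrees with the run of each of its extensions in $\Pi_n$. Average the last term of (24) over $\pi'$ and sum over $j$. The result is at most the expected number of transmissions under the noise with all $n$ steps. By (11), this number is at most $C+n(\rho_1\mu+\rho_2\sigma^2)$.

**Step 4: a model-based design.** Consider the noise (10) without pauses, on the horizon $n$. Having observed $\pi\in\Pi_j$, the event-trigger computes $Y^\pi(\omega)$. It sends this value if $j=1$ or if the value differs from the previous one. This is a model-based design. By (23) and Step 3, its cost satisfies
$$J\le n\Delta+\lambda(1+C+2n\eta)+n(\alpha\rho_1+\beta\rho_2).$$
Theorem 1(ii) gives $J\ge n\big(V(\alpha,\beta)-9V(\alpha,\beta)^2/\lambda\big)-\lambda$. Divide by $n$. Let $\eta\to0$, then $n\to\infty$, then $\lambda\to\infty$. We obtain
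$$\Delta+\alpha\rho_1+\beta\rho_2\ge V(\alpha,\beta)\qquad\text{for all }\alpha\ge0,\ \beta>0. \tag{25}$$

**Step 5: duality.** Let $\Delta^*$ be the infimum of $D(b,d)$ over $b,d>0$ subject to $1/(2b)\le\rho_1$ and $1/(4bd)\le\rho_2$. The feasible sublevel sets are compact, so the infimum is attained. The problem is convex and strictly feasible. By [18, Theorem 28.2], it has multipliers $\alpha,\beta_0\ge0$ with
$$D(b,d)+\alpha\Big(\frac1{2b}-\rho_1\Big)+\beta_0\Big(\frac1{4bd}-\rho_2\Big)\ge\Delta^*\qquad\text{for all }b,d>0 .$$
Thus $V(\alpha,\beta)\ge\Delta^*+\alpha\rho_1+\beta_0\rho_2$ for every $\beta>\beta_0$. Insert this into (25) and let $\beta\downarrow\beta_0$. The result is $\Delta\ge\Delta^*$, which is (12). ∎

For $\alpha=0$ the argument uses martingale noise only. With squared error, (25) then reads $\Delta+\beta\rho_2\ge2(\beta/\sqrt{12})^{1/2}$. The choice $\beta=\Delta/\rho_2$ gives the inequality in Remark 1.

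## C Proof of Theorem 3

**Part (i).** With a fixed schedule and the linear predictor, martingale noise gives $\mathsf Ee_k^2\le P_k$. So the minimax cost is at most $J^{\rm TT}$.

Conversely, fix a deterministic model-based design. Its error $e_{k-1}$ is a function of $W^{k-1}$. We use a discrete form of a martingale with prescribed absolute value [19]. Put $c_k=(a^2e_{k-1}^2+\sigma^2)^{1/2}$ and, given the past, let
$$w_k=-ae_{k-1}\pm c_k\qquad\text{with probability }\frac12\Big(1\pm\frac{ae_{k-1}}{c_k}\Big).$$
This noise has conditional mean zero and conditional variance $\sigma^2$.

On every path, $e_k^2=a^2e_{k-1}^2+\sigma^2$ if $\delta_k=0$, and $e_k^2\ge0$ if $\delta_k=1$. By induction $e_k^2\ge P_k$, where $P_k$ is computed from the realized schedule. Every path therefore costs at least $J^{\rm TT}$.

**Part (ii).** Define $g>0$, $d$ and $\tau$ by
$$g\Big(\frac{3g}{4\sigma^2}+\frac12\Big)=\lambda,\qquad d^2=\frac{3g}8,\qquad\tau=\frac{\sigma^2}{2d^2}.$$
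Use the noise (10) with this $d$ and with $\mu=0$, $v=\tau d$ and $r=\tau/2$. It belongs to $\mathcal W(0,\sigma)$. In the coordinate $\zeta=\xi/d-1$, the error moves to $\zeta+\tau$ with probability $1/(1+r)$ and to $-\zeta$ otherwise. With the linear predictor, a transmission resets $\zeta$ to $-1$.

Let $h$ be an antiderivative of the continuous function
$$h'(\zeta)=\begin{cases}4/3&\zeta<-1\\ \tfrac13(1-\zeta)(\zeta^2+4\zeta+5)&|\zeta|\le1\\ 0&\zeta>1.\end{cases}$$
Then $h$ is nondecreasing, $\sup h-h(-1)=8/3$, and $h''\ge-10/3$ almost everywhere. We claim that
$$h'(\zeta)+\tfrac12\big(h(-\zeta)-h(\zeta)\big)\ge\tfrac83-(1+\zeta)^2,\qquad\zeta\in\mathbb R. \tag{26}$$

- For $|\zeta|\le1$ we have $\frac12(h(\zeta)-h(-\zeta))=(5\zeta-\zeta^3)/3$, and (26) is an equality.
- For $\zeta>1$ the left side is $-\frac43-\frac23(\zeta-1)$. The right side is at most $-\frac43-4(\zeta-1)$.
- For $\zeta<-1$ the left side is at least $\frac83$.

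Put
$$\Psi(\xi)=\frac{(1+r)d^2}\tau\,h\Big(\frac\xi d-1\Big).$$
Since $h(\zeta+\tau)-h(\zeta)\ge\tau h'(\zeta)-\frac53\tau^2$, inequality (26) shows that the expected increment of $\Psi$ before the transmission decision is at least
$$d^2\Big(\frac83-(1+\zeta)^2-\frac53\tau\Big)=g-\frac56\sigma^2-\xi^2 .$$
Moreover,
$$\sup\Psi-\Psi(0)=\frac83d^2\Big(\frac1\tau+\frac12\Big)=\lambda .$$
A transmission sets $\xi_k=0$, so it lowers $\Psi$ by at most $\lambda$. At each time the error takes finitely many values, so integrability holds. Lemma 2 with $\kappa=\lambda$ gives
$$J\ge N\Big(g-\frac56\sigma^2\Big)-\lambda .$$
Finally, $\frac34(g+\sigma^2/3)^2\ge\lambda\sigma^2$ by the definition of $g$. Hence $g\ge\sigma\sqrt{4\lambda/3}-\sigma^2/3$, and the claim follows. ∎
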